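# A nearly tight treewidth threshold for spanning connectivity games under non-uniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spanning connectivity game (SCG) of a graph, a coalition of edges wins if it connects all the vertices. Aziz, Lachish, Paterson and Savani showed that its Banzhaf indices are easy to compute when the treewidth is bounded. We determine, up to a power of $\log\log n$, how far this extends on classes of graphs closed under subgraphs.

Assume the non-uniform exponential time hypothesis (ETH), for all large input sizes. If Banzhaf values, Banzhaf indices or Shapley-Shubik indices can be computed in polynomial time on such a class, then its $n$-vertex graphs have treewidth at most $\log n\,(\log\log n)^{O(1)}$. Standard dynamic programming handles treewidth $O(\log n/\log\log n)$. The graphs carry no weights or labels, and the class need not exclude a minor.

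The proof rests on an unconditional structural result. Every connected subcubic graph on $k/(g\log k)^{O(1)}$ vertices can be drawn inside every graph of treewidth $k$, with all crossings confined to disjoint grid minors of side at least $g$.

## 1 Introduction

We study which networks allow the power of their links to be computed efficiently. In the *spanning connectivity game* of Aziz, Lachish, Paterson and Savani [4], the players are the edges of a graph, and power measures how often an edge is needed for connectivity. They proved that Banzhaf values and Shapley-Shubik indices are #P-hard in general. Their positive results concern bounded treewidth and *hereditary* classes, by which they mean classes closed under subgraphs.

Could some hereditary class be easy for a reason other than small treewidth? Under non-uniform ETH, we show that essentially none is. The bound holds graph by graph. For every graph $G$ with $n$ vertices and treewidth $k$, a circuit that computes power indices on the subgraphs of $G$ has size at least
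$$2^{k/(\log k+\log\log n)^{O(1)}}\,n^{-O(1)}.$$
Dynamic programming achieves $2^{O(k\log k)}n^{O(1)}$.

There are two obstacles. First, the usual method embeds a hard instance in one large grid minor. But some graphs of treewidth $\Omega(g^2\log g)$ have no $g\times g$ grid minor [29], so that method loses at least a square root. We use many small grids instead, placed wherever the wires of the instance have to cross. Second, the instance appears as a subdivision whose path lengths we cannot choose, and these lengths change the indices. We correct them modulo primes, using only deletions.

Section 2 discusses related work, and Section 3 gives definitions and the results that we quote. Section 4 proves the structural result. Section 5 deals with the path lengths. Section 6 proves the lower bound, and Section 7 compares it with the polynomial time cases. Section 8 summarizes the results.

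## 2 Related work

The power indices of an SCG are closely related to all-terminal reliability. Exponential lower bounds for reliability are known in terms of the number of edges [19] and of cutwidth [15]. In those results the reduction chooses the graphs.

The closest earlier results concern arbitrary classes.

- Kreutzer and Tazari [22] proved that model checking for monadic second-order logic is intractable on subgraph-closed classes, unless SAT has subexponential algorithms. They need treewidth above a power of $\log n$ with exponent more than 28, and a constructibility condition.
- Amarilli and Monet [1] proved that *weighted* counting of matchings is hard on constructible classes of polynomially large treewidth. They left open unweighted counting and polylogarithmic treewidth.
- Chandrasekaran, Srebro and Harsha [7] used non-uniform hypotheses and grid minors for inference with arbitrary potentials.
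- Marx [24] obtained a nearly linear exponent for constraint satisfaction on arbitrary graphs. There, large domains let many wires share a vertex. An SCG offers no such freedom.

On the structural side, the excluded grid theorem holds with polynomial bounds [10], recently with a sixth power [17]. Graphs of large treewidth contain many disjoint subgraphs of moderate treewidth [8], and they admit routing with congestion two [12]. Proposition 4.2 confines all the congestion to disjoint grids.

Its proof borrows several ideas from routing. These are contraction of well-linked clusters [2, 12], grouping of terminals [11], and random walks combined with the local lemma [5]. From Rao and Zhou [27] we take the idea of splitting a highly connected graph before playing the cut-matching game.

## 3 Preliminaries

### 3.1 Graph theory

Logarithms have base 2. A graph is *subcubic* if its degrees are at most 3. If a subcubic graph is a minor of $G$, then a subdivision of it is a subgraph of $G$. A *row* or *column* of a grid minor model is the union of the corresponding branch sets.

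A *half-edge* is an edge together with one of its ends. For a vertex set $S$, let $\partial S$ be the set of edges leaving $S$, and let $\operatorname{vol}S$ be the sum of its degrees.

**Definition 3.1.** A multiset $Z$ of vertices is *$\alpha$-well-linked* if $|\partial S|\ge\alpha\min(|Z\cap S|,|Z\setminus S|)$ for every $S$. A graph has *expansion* $\alpha$ if its vertex set is $\alpha$-well-linked.

We use the following known results.

**(T1)** [9, 28] For large $k$, a graph of treewidth $k$ has a connected subcubic minor with at most $k^5$ vertices and a 1-well-linked set of size $k/\log^{O(1)}k$.

**(T2)** [10] Treewidth $g^{O(1)}$ forces a $g\times g$ grid minor.

**(T3)** [25] Let $1\le b\le g$. Take a model of a grid of side greater than $b(g+2b)$, and a set $B$ of $b$ vertices. Suppose that no separation $(A_1,A_2)$ of order less than $b$ has $B\subseteq A_1$ and a row inside $A_2$. Then the model restricts to a $g\times g$ subgrid in which the first $b$ branch sets of the first row can be enlarged, so that it remains a model and each of them contains a vertex of $B$. (The bound comes from the proof in [25]. Any polynomial bound would do.)

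**(T4)** [21] On a set of even size $N$, one player repeatedly names a bisection, and an opponent supplies a perfect matching across it. The first player can force the union of the matchings to have expansion $1/2$ within $O(\log^2N)$ rounds.

**(T5)** [13] An $N$-vertex graph with expansion $\alpha<1$ and maximum degree $\Delta$ contains as a minor every graph with $N(\alpha/\Delta)^{O(1)}/O(\log N)$ vertices and edges.

**(T6)** [20] A connected weighted graph on $N$ vertices has at most $N^{2j}$ cuts of weight at most $j$ times the minimum, for each integer $j\ge1$.

**(T7)** (Local lemma, in the form of [16].) Let finitely many bad events be determined by independent variables. For an event $E$, let $b(E)$ be the total probability of the bad events sharing a variable with $E$. If $b(E)\le1/4$ for every bad event $E$, then with positive probability none occurs. Conditioning on this multiplies the probability of any event $E$ by at most $e^{4b(E)}$.

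**(T8)** Let a connected graph have maximum degree $\Delta$, nonnegative vertex weights at most $q$, and total weight at least $q$. It can be partitioned into connected *groups* of weight between $q$ and $(\Delta+2)q$. To see this, repeatedly cut a lowest subtree of weight at least $q$ from a rooted spanning tree, and add what remains to the last one.

### 3.2 Coalitional game theory

**Definition 3.2.** In the SCG of a connected graph $G$, a set of edges *wins* if it forms a connected spanning subgraph. Let $\omega(G)$ be the number of winning sets.

The *Banzhaf value* $\eta_e$ counts the winning sets that lose when $e$ is removed. The *Banzhaf index* is $\beta_e=\eta_e/\sum_f\eta_f$. The *Shapley-Shubik index* $\phi_e$ is the probability that $e$ completes the first winning prefix in a random order of the edges.

Put $\omega=0$ for disconnected graphs. Then
$$\eta_e=\omega(G)-2\omega(G-e).\tag{1}$$

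**Hypothesis 3.3 (non-uniform ETH).** There is an $\varepsilon>0$ such that, for all large $s$, every Boolean circuit counting the satisfying assignments of 3-CNF formulas with at most $s$ variables and $s$ clauses has size at least $2^{\varepsilon s}$.

This follows from the corresponding hypothesis for deciding satisfiability. We use circuits, and all large $s$, because the graphs of large treewidth in an arbitrary class may be rare and hard to find.

## 4 Layouts in graphs of large treewidth

**Definition 4.1.** A multigraph $X$ is a *layout* of a graph $F$ if $V(F)\subseteq V(X)$ and $E(X)$ is partitioned into trails, one joining the ends of each edge of $F$.

We write $X[g]$ for any graph obtained from $X$ by replacing each vertex with a square grid of side at least $g$, and attaching its edges to distinct vertices of the first row.

**Proposition 4.2.** *There is a constant $c$ with the following property. Let $k,g\ge2$, let $G$ have treewidth $k$, and let $F$ be a connected subcubic graph with at most $k/(g\log k)^c$ vertices. Then $F$ has a layout $X$, with at most $k^5$ vertices and maximum degree $O(\log^4k)$, such that some $X[g]$ is a minor of $G$.*

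For the rest of this section put
$$\ell=\lceil20\log k\rceil,\qquad r=\ell^4,\qquad L=\ell^6,\qquad D=(g\ell)^{c_1},\qquad T=D^{12},$$
where $c_1$ is a large constant. We may assume that $k$ exceeds any fixed power of $D$, since otherwise the proposition is vacuous for large $c$.

Call a set *large* if it has at least $k/D^{O(1)}$ elements, and *well-linked* if it is $D^{-O(1)}$-well-linked. All hidden constants are absolute. Let $G_0$ and $Z_0$ be the minor and the set given by (T1).

### 4.1 Clusters

**Lemma 4.3.** *The vertices of $G_0$ can be partitioned into connected clusters $C$ with $|\partial C|\le T$ so that the following hold. Here $H$ is the loopless multigraph obtained by contracting the clusters.*

1. *If a cluster $C$ is split into two sets, incident with $a$ and $b$ edges of $\partial C$, then at least $\min(a,b)/\ell$ edges join the two sets.*
2. *Every $S\subseteq V(H)$ has $|\partial S|\ge\min(\operatorname{vol}S,\operatorname{vol}\bar S,T)/\ell$.*
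3. *$H$ has a large well-linked set.*

*Proof.* Consider the partitions whose sets have at most $T$ boundary edges and contain at most half of $Z_0$. The singletons form one. Choose one minimizing $\sum_Cf(|\partial C|)$, where $f(b)=b\log(2b)$.

Suppose that a split with $a\le b$ cuts $x<a/\ell$ edges. Both new sets are admissible. We have $f(a+b)\ge f(a)+f(b)+a$, and $f'\le\ell/2$ on $[1,T]$. So $f(a+x)+f(b+x)<f(a+b)$, a contradiction. This proves part 1. As $G_0$ is connected, it also shows that the clusters are connected.

For part 2, we may assume that $S$ contains at most half of $Z_0$ and that $0<|\partial S|\le T$. Merging its clusters is then admissible. By minimality, $\operatorname{vol}S\le f(|\partial S|)\le\ell|\partial S|$.

Each cluster contains at most $T$ vertices of $Z_0$, because $Z_0$ is 1-well-linked. So the clusters meeting $Z_0$ give part 3. ∎

A cluster with many boundary edges can accommodate crossings.

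**Lemma 4.4.** *Let $C$ be a cluster with $|\partial C|\ge D^2$. Then $\partial C$ can be partitioned into blocks of size at most $D^2$ with the following property.*

*Mark at most $2r$ edges of $\partial C$, at most two per block. Then $G_0[C]$ contains a model of a grid of side at least $g$, and disjoint paths that join each marked edge either to the other marked edge of its block or to its own branch set in the first row. The paths otherwise avoid the model.*

*Proof.* Put $w=12r\ell$, $g_1=g+2r+2$ and $g_0=(g_1w)^2$. By (T8), partition $C$ into connected groups, each incident with between $w$ and $5w$ edges of $\partial C$. These sets of edges are the blocks. Boundaries below are taken in $G_0$.

*Choosing a grid.* Separately, partition $C$ into connected parts $P$ with $|\partial P|\le w$, using as few edges between parts as possible. Call these edges *red*.

We claim that a set $S\subseteq C$ with $|\partial S|\le w$ spans at most $w(w+1)$ red edges. Suppose that it spans more. While some part $P$ has $|\partial(S\setminus P)|<|\partial S|$, replace $S$ by $S\setminus P$. This happens at most $w$ times, and loses at most $w$ red edges each time. The inequality
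$$|\partial(S\setminus P)|+|\partial(P\setminus S)|\le|\partial S|+|\partial P|$$
now gives $|\partial(P\setminus S)|\le w$ for every $P$. Take as new parts the components of $S$ and of the sets $P\setminus S$. This creates at most $w$ red edges and removes more than $w$, a contradiction.

Contract the parts. The resulting graph has degrees at most $w$, and each vertex meets at most $w$ edges of $\partial C$. By Lemma 4.3(1), a separator that is balanced with respect to $\partial C$ has size $\Omega(D^2/(\ell w))$. The same bound holds for the treewidth. By (T2) and the choice of $c_1$, there is a model of a grid of side $g_0$ whose branch sets are unions of parts.

*Reaching the grid.* Call the ends in $C$ of the marked edges *entries*, and assume that there is one. Let $B\subseteq C$ be a smallest set such that some row avoids $B$ and cannot be reached from an entry in $G_0[C]-B$. The set of entries qualifies, so $1\le|B|\le2r$. Some column avoids $B$, so all rows avoiding $B$ lie in one component $S$ of $G_0[C]-B$. This component contains no entry.

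At most $6r$ edges join $S$ to $C\setminus S$. So one of these two sets meets at most $6r\ell$ edges of $\partial C$. If it were $S$, then $|\partial S|\le w$. But $S$ contains a row, and hence at least $g_0-1$ red edges, contrary to the claim. So it is $C\setminus S$, and therefore every group meets $S$.

The set $B$ satisfies the hypothesis of (T3). Indeed, suppose that a separation $(A_1,A_2)$ violates it, and let $B'=A_1\cap A_2$. A column avoiding $B'$ meets the row inside $A_2$, so it lies in $A_2\setminus A_1$. Hence so does a row avoiding $B\cup B'$. Every path from an entry to this row meets $B$, and therefore meets $B'$. This contradicts the choice of $B$.

Apply (T3) with side $g_1$. The branch sets that are not enlarged avoid $B$ and have connected union. One of them lies in a row avoiding $B$, so all lie in $S$. Each enlarged set provides a path in $S\cup B$ from its vertex of $B$ to the branch set below it. Discarding the first row and last column leaves a grid in $S$, with $B$ linked to its first row.

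Finally, from each entry follow a path inside its group until it first meets $B$. These paths avoid $S$, and paths in different groups are disjoint. If two paths in one group meet, use them to join their entries. Continue every other path to the grid. ∎

### 4.2 Short walks

The *lazy walk* on $H$ stays put with probability $1/2$, and otherwise follows a uniformly random incident edge. It is *confined* to a set $W$ by suppressing moves that leave $W$. The confined walk has stationary distribution $\mu_W(y)=\deg y/\operatorname{vol}W$.

**Lemma 4.5.** *There are disjoint sets $W\subseteq V(H)$, called pieces, each partitioned into cells of volume between $T$ and $3T$, such that the following hold.*

1. *The walk confined to a piece $W$, started anywhere in $W$, is at $y$ after $L$ steps with probability at least $\mu_W(y)/2$.*
2. *For each half-edge $h$ at a vertex $z$, there is a walk $\Pi_h$ of at most $L$ steps from $z$ to a cell. It is trivial if $z$ lies in a cell. Each edge is used by at most $L$ of these walks, and at most $2L\deg x$ of them end at any vertex $x$.*

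*Proof.* Call a set $W$ *expanding* if every split $(A,W\setminus A)$ cuts at least $\min(\operatorname{vol}A,\operatorname{vol}(W\setminus A))/(4\ell^2)$ edges. Let the pieces be a maximal family of disjoint expanding sets of volume at least $T$. Degrees are at most $T$, so each piece can be divided into cells. By Cheeger's inequality, the confined walk has spectral gap $\Omega(\ell^{-4})$. This gives part 1.

Let $R$ be the set of vertices outside the pieces, and let $S\subseteq R$. Split $S$ recursively along violating cuts until all sets are expanding. A vertex is on the side of smaller volume at most $\ell$ times, so at most $\operatorname{vol}S/(4\ell)$ edges are cut. By maximality, the final sets have volume less than $T$. Summing Lemma 4.3(2) over them gives
$$\operatorname{vol}S/\ell\le|\partial S|+\operatorname{vol}S/(2\ell).$$
So every $S\subseteq R$ has $|\partial S|\ge\operatorname{vol}S/(2\ell)$.

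By the Dirichlet form of Cheeger's inequality, the lazy walk killed outside $R$ has spectral radius $1-\Omega(\ell^{-2})$. It therefore leaves $R$ within $\ell^4$ steps with probability at least $1-k^{-10}$.

Start an independent walk for each half-edge. Stop it when it is outside $R$ or has made $\ell^4$ steps. By stationarity, the expected number using a given edge is at most $\ell^4$. By the Chernoff and union bounds, there is an outcome in which all walks reach cells and each edge is used by at most $L$ of them. Then at most $(L+1)\deg x$ end at $x$. ∎

A *run* from $x$ to $y$ in a piece $W$ is an $L$-step confined walk from $x$, conditioned to end at $y$. If $y$ is drawn from $\mu_W$ independently of $x$, its law is at most twice that of the unconditioned walk. Stationarity then gives the following bound.

> $(*)$ If the expected number of such runs starting at each vertex $x$ is at most $a\deg x$, then the expected number using any edge is at most $2aL$.

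### 4.3 Embedding an expander

**Lemma 4.6.** *Let $Z$ be a large well-linked set in $H$. For each of the following two statements there is a large set $Z'\subseteq Z$ and a multigraph $\mathcal E$ on $Z'$, with maximum degree at most $r$ and expansion $1/2$, for which the statement holds.*

**(A)** *Each $z\in Z'$ is represented by a connected subgraph $S_z$ of $H$, and each edge $zz'$ of $\mathcal E$ by a path from $S_z$ to $S_{z'}$. These objects are edge-disjoint, and each vertex lies in at most $T+1$ of them. Objects meet at a vertex of degree less than $D^8$ only where a path ends in its subgraph $S_z$.*

**(B)** *If all vertices of $Z$ have degree at least $D^8$, then the edges of $\mathcal E$ are represented by edge-disjoint paths between their ends. A vertex of degree less than $D^2$ lies on at most one path. Any other vertex lies on at most $r$ paths, and each of its blocks is used by at most one.*

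*Proof.* Put $(\sigma,\tau)=(D^{-11},D^8)$ for (A), and $(\sigma,\tau)=(D^{-8},D^2)$ for (B). In both cases
$$\sigma T\ge D,\qquad\sigma^2\tau T=D^{-2}.\tag{2}$$

Call a vertex *light* if its degree is less than $\tau$. The half-edges at any other vertex are divided into blocks. These are singletons for (A), and the blocks of Lemma 4.4 for (B). A *site* is a light vertex or a block. Two walks *clash* if they use a common site. In particular, walks with a common edge clash.

*Step 1: a graph on the cells.* A *template* consists of an edge $e=zz'$ of $H$, a half-edge $h$ at $z$ and a half-edge $h'$ at $z'$. Give it weight $1/(\deg z\deg z')\ge T^{-2}$. Regard it as an edge between the cells where $\Pi_h$ and $\Pi_{h'}$ end. This defines a weighted graph $K$ on the cells.

Choosing one half-edge $h$ at each vertex maps $V(H)$ to the cells, through the walks $\Pi_h$. A cut of $K$ of weight $\kappa$ then pulls back to a cut of $H$. That cut has at most $T^2\kappa$ edges, and exactly $\kappa$ on average over all choices. Each side contains a cell. So Lemma 4.3(2) shows that the minimum cut of $K$ is at least $T/\ell$.

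*Step 2: random walks in $r$ colours.* For each cell $U$ and colour $i\le r$, draw a *centre* $c_{U,i}$ from $\mu_W$, where $W$ is the piece containing $U$.

For each template and colour, create a *link* with probability $\sigma$ times the weight of the template. The link consists of $e$, the walks $\Pi_h$ and $\Pi_{h'}$, and runs from their ends to the centres of that colour of their cells.

We attach the vertices of $Z$, called *terminals*, as follows.

- For (A), fix a half-edge at each terminal $z$, and let $U_z$ be the cell where its walk ends. At most $6LT$ walks end in a cell, so we may pass to a large subset of $Z$ on which the cells $U_z$ are distinct. Draw $o_z,a_{z,1},\dots,a_{z,r}$ from $\mu_W$, where $W\supseteq U_z$. The *spoke* $(z,i)$ is a run from $o_z$ to $a_{z,i}$. The *leg* $(z,i)$ is a run from $a_{z,i}$ to $c_{U_z,i}$.
- For (B), draw a uniform half-edge $h$ at $z$ for each colour $i$. The *leg* $(z,i)$ is $\Pi_h$ followed by a run to the centre of colour $i$ of its cell. We regard each $h$ as giving a separate potential walk, present with probability $1/\deg z\le\sigma$.

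The independent variables are the vertices drawn above, and one private variable for each link, spoke and leg $(z,i)$. The private variable holds all the remaining random choices for that walk. Each potential walk depends on at most three variables.

In one colour, each $\Pi_h$ is used at most $2\sigma$ times in expectation. A piece $W$ has at most $\operatorname{vol}W/T$ cells, which bounds the contribution of the spokes and legs in (A). So the expected number of runs of one colour starting at $x$ is $O(\sigma L\deg x)$. By $(*)$ and Lemma 4.5, the expected number of walks using a given site is $O(r\sigma\tau L^2)$.

*Step 3: removing the clashes.* For each pair of potential walks with no common variable, let it be a bad event that both are present and clash.

A walk uses $O(L)$ sites. By independence, the bad events involving a given walk have total probability at most $\epsilon$ times the probability that it is present, where $\epsilon=O(r\sigma\tau L^3)$.

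The expected number of present walks depending on any one variable is $O(\sigma LT)$. By (2), the bad events depending on that variable have total probability $O(rL^4D^{-2})\le1/24$. A bad event has at most six variables, so (T7) applies.

Fix a colour and a cut of $K$ of weight $\kappa$. The probability that fewer than $\sigma\kappa/2$ links cross it is at most $e^{-\sigma\kappa/8}$. This event depends only on the private variables of the links across the cut. So after conditioning on the absence of bad events, its probability is at most
$$e^{-\sigma\kappa/8+4\epsilon\sigma\kappa}\le e^{-\sigma\kappa/10}.$$
A minimum cut has $\sigma\kappa\ge D/\ell$. By (T6), these bounds sum to less than 1 over all cuts and colours. We can therefore fix an outcome with no bad event in which
$$\text{every cut of }K\text{ of weight }\kappa\text{ is crossed by at least }\sigma\kappa/2\text{ links of each colour.}\tag{3}$$

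Any two walks through one edge now share a variable. Each variable affects $D^{O(1)}$ potential walks. So each edge lies on at most $M=D^{O(1)}$ walks.

*Step 4: each colour connects the terminals well.* For (A), let $S_z$ be the union of the spokes of $z$. Follow the leg $(z,i)$ from its centre, and cut it off at its first vertex in $S_z$. This vertex is the *port* of $z$ in colour $i$. For (B), the port is $z$ itself.

Let $Y_i$ be the union of the links and legs of colour $i$. By (3), it is connected and every centre of colour $i$ lies on one of its links. Different graphs $Y_i$ share no site.

A vertex is the port in colour $i$ of at most $2TM$ terminals. For (B) this is clear. For (A), a port lies on an edge of its leg or is the centre of its cell, and the cells are distinct.

The ports are well-linked in $Y_i$. To see this, take a cut of $Y_i$ with $x$ edges. At most $Mx$ walks cross it. Put each cell on the side of its centre. By (3), the resulting cut of $K$ has weight at most $2Mx/\sigma$.

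Pull this cut back to $H$, choosing at each terminal the half-edge that determined the cell of its leg. We obtain a cut with at most $2T^2Mx/\sigma$ edges. As $Z$ is well-linked, one side has at most $D^{O(1)}x$ terminals. All but $Mx$ ports are on the same side as the centres of their legs, which proves the assertion.

*Step 5: the expander.* Let the ports be $\alpha$-well-linked in every $Y_i$, and put $q=\max(2TM,T/\alpha)$. By (T8), divide each $Y_i$ into connected groups containing between $q$ and $(T+2)q$ ports. Greedily choose a large set $Z'\subseteq Z$ of even size whose ports lie in distinct groups in every colour.

Take two disjoint $a$-element subsets of $Z'$. Their ports are joined by at least $a/2$ vertex-disjoint paths in $Y_i$. Otherwise Menger's theorem gives a separator of fewer than $a/2$ vertices. It leaves more than $a/2$ whole groups on each side. This yields a cut with fewer than $Ta/2$ edges and more than $qa/2$ ports on each side, contrary to $\alpha q\ge T$.

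Any bisection of $Z'$ can thus be perfectly matched using $\ell$ colours, each matching at least half of what remains. Play the game in (T4), with fresh colours in each round. The $r$ colours suffice, and we obtain $\mathcal E$.

Paths of one colour are vertex-disjoint, and paths of different colours share no site. This proves (B).

For (A), a spoke of $z$ shares variables only with the other spokes of $z$ and with one leg of $z$. The legs were cut off at $S_z$. So different subgraphs $S_z$ share no site, and they share no edge with any $Y_i$. A light vertex of $S_z$ in $Y_i$ must be the port. It has degree one in $Y_i$, so it is not interior to a path.

Finally, at most $T$ objects have an edge at a given vertex. An object without edges is some $S_z$ consisting of its port, and the ports of $Z'$ in one colour are distinct. This gives the bound $T+1$. ∎

*Proof of Proposition 4.2.* Apply Lemma 4.6(A) to the set from Lemma 4.3(3), and put $N=|Z'|$. Call an object *spoilt* if it contains a vertex of degree at least $D^8$.

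*Case 1: at most $N/(100r)$ objects are spoilt.* Delete the spoilt edges of $\mathcal E$ and all edges at spoilt vertices. This deletes at most $N/100$ edges. Then repeatedly remove a set $A$ of at most half the remaining vertices that has fewer than $|A|/4$ edges to the rest.

The union $R$ of the removed sets has at most $|R|/4+N/100$ boundary edges in $\mathcal E$. If $|R|$ reached $0.1N$, it would first do so at a value at most $0.55N$. This contradicts expansion $1/2$.

So a graph with expansion $1/4$ on at least $0.9N$ vertices remains. None of its objects is spoilt, so it is a minor of $H$, and hence of $G$. Discarding parallel edges costs a factor at most $r$ in expansion. By (T5), it contains some $F[g]$ as a minor, and we take $X=F$.

*Case 2: more objects are spoilt.* Choose a vertex of degree at least $D^8$ in each spoilt object. These vertices form a large set $Z_1$.

The set $Z_1$ is well-linked. A cut of $H$ with $x$ edges splits at most $x$ objects. Put each $z\in Z'$ on the side of some vertex of $S_z$. At most $rx$ edges of $\mathcal E$ cross, so one side has at most $2rx$ terminals. An object meeting that side is split, or belongs to one of those terminals, or is a path ending in a split $S_z$. There are $O(r^2x)$ such objects.

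Apply Lemma 4.6(B) to $Z_1$. By (T5), the new expander contains a subdivision of $F$. Keep only the paths representing this subdivision.

A cluster with fewer than $D^2$ boundary edges carries at most one path, which we route through it. In every other cluster, mark the edges used and apply Lemma 4.4. Two marked edges in one block are consecutive on one path, so joining them directly preserves that path. An edge at which a path ends is alone in its block, so it reaches the grid.

The grids that are reached, with the paths between them, give a minor $X[g]$ for a layout $X$ of $F$. Its degrees are at most $2r$. ∎

## 5 Simulating edge weights

A *network* is a connected graph $Q$ with two terminals. Let $\omega'(Q)$ count its spanning subgraphs with exactly two components, one containing each terminal. Its *resistance* is $\omega'(Q)/\omega(Q)$.

A path has resistance equal to its length. In series, the values of $\omega$ multiply and the resistances add. Networks of resistances $x$ and $y$ in parallel have resistance
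$$x\parallel y=\frac{xy}{1+x+y},$$
and their $\omega$ is the product of the two values times $1+x+y$.

If each edge $e$ of a graph $J$ is replaced by a network $Q_e$, the resulting graph has
$$\omega=\sum_A\ \prod_{e\in A}\omega(Q_e)\prod_{e\notin A}\omega'(Q_e),\tag{4}$$
where $A$ ranges over the connected spanning edge sets of $J$.

**Definition 5.1.** A *brick* consists of two paths $amb$ and $a'm'b'$ and the edges $aa'$, $mm'$, $bb'$.

A *$t$-ladder* is a sequence of $2t$ bricks, with $a',b'$ of each joined by edges to $a,b$ of the next. Its terminals are pendant vertices at $a$ and $b$ of the first brick. An edge $a'b'$ closes the last brick.

A *$t$-tuner* uses five $t$-ladders $Q_0,\dots,Q_4$. Put $Q_1,Q_2$ in series, put $Q_3,Q_4$ in series, and put these two networks in parallel. Precede the result by $Q_0$, and follow it by a two-edge path. From the middle of that path hang a path of $5t+2$ edges, the *tail*.

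A tuner is subcubic and planar. It has $O(t)$ vertices, and its terminals have degree one and lie on the outer face.

**Lemma 5.2.** *Let an $n$-vertex graph contain $N$ subdivided $t$-tuners, where $t\ge c_2\log(2N\log n)$ for a suitable constant $c_2$. At least half of the primes $p\in(2^t,2^{t+1}]$ have the following property.*

*For every $\rho\in\mathbb F_p$, each of the tuners has a subnetwork with $\omega\not\equiv0$ and resistance $\rho$ modulo $p$. It contains the terminals and the tail, and has cycle rank at most $5t+1$. These primes and subnetworks can be found in time polynomial in $n$ and $2^t$.*

*Proof.* We first show that a subdivided ladder has $P=2^t$ subnetworks with distinct rational resistances.

Divide the ladder into $t$ stages, each consisting of two bricks and the edges leading into them. Consider one stage, and let $x>0$ be the resistance of the subnetwork chosen beyond it. Let $\Lambda$ be the total length of its two straight rails, which use the edges $aa'$ and $bb'$. For its $i$th brick put
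$$\gamma_i=|am|+|mb|-|aa'|-|bb'|,$$
where bars denote lengths in the subdivision.

Replacing $aa'$ by $amm'a'$, or $bb'$ by $bmm'b'$, changes the length of the rails. For one of these two choices the change is at least $\gamma_i/2$. Making that choice in both bricks gives resistance greater than $\Lambda+\min_i\gamma_i$.

Alternatively, keep the straight rails and the rung $amb$ of the brick with smaller $\gamma_i$. Let $\Lambda_0$ be the length of the rails before this rung. The resistance is
$$\Lambda_0+\bigl(|amb|\parallel(\Lambda-\Lambda_0+x)\bigr)<\Lambda_0+|amb|\le\Lambda+\min_i\gamma_i .$$

Both options are strictly increasing in $x$, and their ranges are disjoint. So each stage doubles the number of resistances. The $P$ subnetworks have cycle rank at most $t$, and hence $\omega,\omega'\le(3n)^{t+1}$.

Say that two of them *collide* modulo $p$ if $p$ divides $\omega_1\omega_2'-\omega_2\omega_1'$. Distinct subnetworks collide for $O(\log n)$ primes greater than $P$. There are $\Omega(P/t)$ primes in $(P,2P]$. By Markov's inequality, for at least half of these primes every ladder has $O(NtP\log n)\le P^{1.1}$ ordered colliding pairs, equal pairs included.

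Fix such a prime. The subnetworks with $\omega\equiv0$ collide pairwise, so there are at most $P^{0.55}$ of them. By Cauchy-Schwarz, the others have at least $P^{0.9}/4\ge p^{0.8}$ distinct resistances modulo $p$. Let $A_i$ be this set of residues for the ladder $Q_i$ of a given tuner.

Let $\rho\notin\{0,-1\}$. We count the choices $a_i\in A_i$ for which $x=a_1+a_2$ and $y=a_3+a_4$ satisfy
$$(x-\rho)(y-\rho)=\rho^2+\rho,\qquad\text{that is,}\qquad xy=\rho(1+x+y).$$
We argue as in [18]. This hyperbola has $p-1$ points. By Weil's bound on Kloosterman sums [30], each nontrivial additive character sum over it has modulus at most $2\sqrt p$.

Put $m=(|A_1||A_2||A_3||A_4|)^{1/2}\ge p^{1.6}$. Fourier inversion, Cauchy-Schwarz and Parseval's identity give at least
$$\frac{(p-1)m^2}{p^2}-2\sqrt p\,m>2m$$
choices. Those with $1+x+y=0$ have $\{x,y\}=\{0,-1\}$, and there are at most $2m$ of them. Any other choice gives the parallel part resistance $\rho$ and $\omega\not\equiv0$.

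For an arbitrary target, first choose the resistance of $Q_0$ so that the value required of the parallel part is neither $0$ nor $-1$. All choices can be found by exhaustive search. ∎

## 6 Complexity of computing power indices

Let X stand for the Banzhaf value, the Banzhaf index, the Shapley-Shubik index, or $\omega$.

**Problem:** SCG-X
**Instance:** A connected simple graph
**Output:** X for every edge, or the number $\omega$

The Shapley-Shubik part of the next lemma adapts the pendant path argument of [4].

**Lemma 6.1.** *Let $Q$ be connected with cycle rank $\mu$, and suppose that $\mu+1$ leaves can be removed from it in succession. Then $\omega(Q)$ can be computed in polynomial time with an oracle for SCG-X on connected subgraphs of $Q$.*

*Proof.* Delete edges one at a time until a spanning tree remains, for which $\omega=1$. By (1), Banzhaf values relate consecutive values of $\omega$. A leaf edge $b$ has $\eta_b=\omega$ throughout. So Banzhaf indices give the consecutive ratios, by
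$$\frac{\omega(Q-e)}{\omega(Q)}=\frac12\Bigl(1-\frac{\beta_e}{\beta_b}\Bigr).$$

For Shapley-Shubik indices, remove the $\mu+1$ leaves, leaving $n_0$ vertices and $m_0$ edges. Let $R(x)$ be the probability that this graph stays connected when each edge is kept with probability $x$. Then $R(x)=x^{n_0-1}q(x)$ with $\deg q\le\mu$.

When $j+1$ leaves are restored, a restored edge has index $\int_0^1x^jR(x)\,dx$. For $0\le j\le\mu$, this gives a linear system for the coefficients of $q$. Its matrix $\bigl(\int_0^1x^{n_0-1+i+j}dx\bigr)_{i,j}$ is positive definite. We recover $q$, and then $\omega(Q)=2^{m_0}R(1/2)$. ∎

We next give two planar gadgets. In a *weighted graph*, some edges are *wires*, and every other edge has a weight. Let $\mathcal Z$ be the sum, over connected spanning edge sets containing all wires, of the product of their weights. Let $\mathcal T$ be the same sum restricted to spanning trees.

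A *gate* is a triangle with edge weights $u$, together with a central vertex joined to its corners by edges of weight $v=-3u/(1+u)$. It is attached to the rest of the graph at the corners.

A *crossover* is a wheel with rim $a,b,c,d$, together with pendant edges $a'a$ and $b'b$. The spokes have weight $4$ and the other edges have weight $-1$. It is attached at $a',b',c,d$. It uses the classical star-mesh transformation with negative conductances.

**Lemma 6.2.**

1. *A gate contributes $3v(\mathcal Z_0+u^3\mathcal Z_1)$ to $\mathcal Z$. Here $\mathcal Z_0$ is computed with its edges and central vertex removed, and $\mathcal Z_1$ with two wires joining its corners in their place.*
2. *Replacing a crossover by the wire paths $a'ac$ and $b'bd$ divides $\mathcal T$ by $16$.*

*Proof.* Classify the edge sets of the gate that reach its central vertex by the partition they induce on the corners. The discrete partition has weight $3v$. A partition joining exactly one pair has weight $3vu+v^2(1+u)=0$. The total weight is
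$$(3v+3v^2+v^3)(1+u)^3=3v(1+u^3).$$
So the partition joining all three corners has weight $3vu^3$.

For part 2, give each wire its own variable. Then $\mathcal T$ is a coefficient of the spanning tree polynomial. Eliminate the hub of the wheel by a Schur complement in the matrix-tree theorem. This extracts a factor $16$ and adds an edge of weight $4\cdot4/16=1$ between every two rim vertices.

The rim now cancels, leaving the paths $a'ac$ and $b'bd$, each with weights $-1$ and $1$. Trees using just one edge of such a path cancel in pairs. So each path acts as two wires, with a factor $-1$. ∎

The following reduction needs no hypothesis.

**Proposition 6.3.** *There are a constant $c$ and an oracle algorithm with the following property. Let $G$ be a simple graph with $n$ vertices and treewidth $k\ge4$. Put $\lambda=\log(k\log n)$, and let $s\le k/\lambda^c$.*

*Given $n^{O(1)}$ bits of advice depending only on $G$ and $s$, the algorithm computes the permanent of any $\{-1,0,1\}$-matrix with at most $s$ nonzero entries. It takes time $n^{O(1)}$, and queries SCG-X only on connected subgraphs of $G$.*

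*Proof.* *The advice.* We build a subcubic graph $F$ with $O(s\log(2s))$ vertices. It has $s$ *gate vertices*, each with three edges called *pins*. The pins lead to distinct inputs of a Beneš network, whose outputs are joined consecutively by a path. Each node of the network is split into an in-vertex and an out-vertex joined by an edge, which makes $F$ subcubic. The network realizes every permutation by vertex-disjoint paths, which can be found in polynomial time [23].

Put $t=\lceil c_3\lambda\rceil$ and $g=\lceil\lambda^{c_4}\rceil$, where $c_3$ and then $c_4$ are large constants. For large $c$, Proposition 4.2 gives a layout $X$ of $F$ with some $X[g]$ a minor of $G$.

Replace each vertex of $X$ by a disc, with the ends of its edges on the boundary in the order of the first row. Inside the disc, draw the passing trails and the vertex of $F$, if there is one. In general position this needs $\log^{O(1)}k$ crossings. Replace each crossing by a crossover and each gate vertex by a gate. Make all remaining segments wires, and call the resulting graph $J$.

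Split the vertices of degree greater than three by further wires, keeping each disc planar. This does not change $\mathcal Z$. Then replace every edge by a $t$-tuner. For an edge between two discs, place the tuner in one of them.

Each disc now holds a subcubic plane graph on $\lambda^{O(1)}$ vertices. An orthogonal drawing places it in the grid of side at least $g$, with the prescribed attachments. So the whole graph is a minor of $X[g]$. It is subcubic, so $G$ contains a subdivision of it. This subdivision, labelled by the construction, is the advice.

*Encoding a matrix.* We may assume that the matrix has no zero row or column. By adding diagonal ones, we may assume that it has exactly $s$ nonzero entries. Assign a gate to each entry. Label its three pins by the row, the column and a common label $*$.

Route the pins so that equal labels reach consecutive outputs, and join those outputs along the path. Extend the result to a spanning forest of $F$ minus its gate vertices, with one tree for each label. For each edge of $F$ that is neither a pin nor in this forest, delete one wire of its trail from $J$.

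Let $y$ be a variable. Give the gate of an entry $a=\pm1$ the parameter $u=ay^2$, so that $u^3=ay^6$. Multiply all crossover weights by $y^3$. By Lemma 6.2(1),
$$f(y):=\frac{\mathcal Z(J)}{\prod_{\text{gates}}3v}=\sum_Ma(M)\,y^{6|M|}\,\mathcal Z(J_M).$$
Here $M$ ranges over sets of gates, and $a(M)$ is the product of their entries. In $J_M$, each gate in $M$ is replaced by two wires and the other gates are removed. Thus $f$ is an integer polynomial of degree $k^{O(1)}$.

Suppose that $J_\emptyset$ has $N$ vertices and $w$ wires. A connected spanning edge set of $J_M$ contains at least $N-1-w-2|M|$ edges that are not wires. If it contains all wires, equality holds exactly when it is a tree. Hence the coefficient of $y^{3(N-1-w)}$ in $f$ is $\sum_Ma(M)\mathcal T(J_M)$, taken with the original crossover weights.

Undo the crossovers by Lemma 6.2(2). Only wires remain, so $\mathcal T$ becomes 1 if they form a spanning tree and 0 otherwise. The wires form one tree for each label, and each gate in $M$ joins its row, its column and $*$.

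The result is connected exactly when $M$ covers every row and column. It is acyclic exactly when no two gates in $M$ share a row or column. (This is the known encoding of perfect matchings as spanning hypertrees [6].) So the coefficient is $16^b$ times the permanent, where $b$ is the number of crossovers.

*Using the oracle.* There are $k^{O(1)}$ tuners, and their number does not depend on $t$ except through the layout, whose size is bounded by Proposition 4.2. For large $c_3$, Lemma 5.2 therefore supplies at least $s+1$ primes $p>\deg f+5$.

Fix such a prime, and $y\in\mathbb F_p$ with $y\ne0$ and $y^4\ne1$. All weights are then defined and nonzero. Omit the tuners of deleted wires. Give the other wires resistance $0$, and give an edge of weight $v_e$ resistance $1/v_e$.

This selects a subgraph $Q$ of $G$. By (4), $\omega(Q)$ is congruent to $f(y)$ times a known nonzero residue. If $Q$ is disconnected, then $\omega(Q)=0$. Otherwise its cycle rank is less than $5t+2$ times the number of tuners kept. The tails then provide enough leaves for Lemma 6.1, which computes $\omega(Q)$.

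Interpolation gives the permanent modulo $p$. Its absolute value is at most $2^s$, so the Chinese remainder theorem recovers it. As $2^t=(k\log n)^{O(1)}$, the total time is $n^{O(1)}$. ∎

**Corollary 6.4.** *Assume Hypothesis 3.3. There is a constant $c$ such that the following holds for every simple graph $G$ with $n$ vertices and treewidth $k\ge4$. Any circuit that solves SCG-X on all connected subgraphs of $G$ has size at least*
$$2^{k/(\log k+\log\log n)^c}\,n^{-c}.$$

*Proof.* Counting the satisfying assignments of a 3-CNF formula with $m$ variables and clauses reduces, in polynomial time, to the permanent of a $\{-1,0,1\}$-matrix with $O(m)$ nonzero entries [14]. By Proposition 6.3, a circuit of size $S$ for the subgraphs of $G$ gives a circuit of size $Sn^{O(1)}$ for formulas of size $k/\lambda^{O(1)}$. Now apply the hypothesis. If that formula size is below a constant, the stated bound is trivial for large $c$. ∎

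## 7 Polynomial time cases

The upper bound is standard. For fixed treewidth it also follows from the algorithms for the Tutte polynomial in [3, 26].

**Proposition 7.1.** *On simple graphs with $n$ vertices and treewidth $k\ge2$, SCG-X can be solved in time $2^{O(k\log k)}n^{O(1)}$.*

*Proof.* A tree decomposition of width $O(k)$ can be found in time $2^{O(k)}n^{O(1)}$ [28]. For each bag, count the partial edge sets in which every component meets the bag. Classify them by size and by the partition they induce on the bag. There are $k^{O(k)}$ partitions, and tables are combined by taking joins of partitions.

This gives the number $N_i(G)$ of winning sets of each size $i$. An edge $e$ is critical in $N_i(G)-N_i(G-e)-N_{i-1}(G-e)$ of them. These numbers determine all the indices. ∎

Together, the two bounds give our main result.

**Proposition 7.2.** *Let $\mathcal C$ be a class of simple graphs closed under subgraphs.*

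1. *If its $n$-vertex graphs have treewidth $O(\log n/\log\log n)$, then SCG-X can be solved in polynomial time on $\mathcal C$ for every X.*
2. *Assume Hypothesis 3.3. If SCG-X can be solved in polynomial time on $\mathcal C$ for some X, then its $n$-vertex graphs have treewidth $O(\log n\,(\log\log n)^c)$. The constant $c$ does not depend on $\mathcal C$.*

*Proof.* Part 1 follows from Proposition 7.1.

For part 2, the algorithm gives circuits of size $n^{O(1)}$ for the subgraphs of each $G\in\mathcal C$. Corollary 6.4 then gives $k=O(\log n)\,(\log k+\log\log n)^c$. If $k\ge\log n$, this implies $k/\log^ck=O(\log n)$, and the bound follows. ∎

Aziz et al. [4] close by discussing whether one of the Banzhaf and Shapley-Shubik indices can be easy while the other is hard. Propositions 7.1 and 7.2 leave little room for this on hereditary classes.

**Corollary 7.3.** *Assume Hypothesis 3.3. If one of the problems SCG-X takes polynomial time on a class of simple graphs closed under subgraphs, then all four take time $n^{(\log\log n)^{O(1)}}$ on that class.*

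## 8 Conclusion

On classes closed under subgraphs, and under Hypothesis 3.3, the bounded treewidth result of [4] extends to treewidth $\log^{1-o(1)}n$ and not beyond $\log^{1+o(1)}n$. The same threshold holds for counting connected spanning subgraphs. Table 1 collects the results.

**Table 1: Complexity of SCG-X**

| Input | Complexity | Assumption |
|---|---|---|
| Treewidth $k$ | time $2^{O(k\log k)}n^{O(1)}$ | none |
| Subgraphs of any one graph of treewidth $k$ | circuit size at least $2^{k/(\log k+\log\log n)^c}n^{-c}$ | Hypothesis 3.3 |
| Treewidth $O(\log n/\log\log n)$ | polynomial time | none |
| Subgraph-closed class whose treewidth is not $O(\log n(\log\log n)^c)$ | no polynomial time algorithm | Hypothesis 3.3 |

We have not optimized $c$, and the exact power of $\log\log n$ remains open. Closure under subgraphs cannot be dropped, since all edges of a complete graph have the same index.
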